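# Nearly Minimax Allocation of Samples Among Nonparametric Learning Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner divides a budget of observations sequentially among many estimation tasks, without knowing which tasks are hard. We characterize the minimax total risk up to constant factors, a logarithmic factor in the budget, and a polynomially small remainder. The result holds in any i.i.d. model, provided that the loss is a power of a bounded distance and the parameter classes are totally bounded and share a point. The answer depends only on the best confidence balls for *pairs* of classes at *fixed* sample sizes.

Under squared error we make the answer explicit, to within one logarithm, in two settings. One is the Gaussian sequence model with bounded solid classes that contain the first unit vector. The other is uniform-design regression with bounded Besov classes of smoothness $s\ge 1/\min(p,2)$. In both, the risk is that of estimation at the best allocation plus that of signal detection at the equal allocation. For these Besov classes, adaptation costs at most a logarithm when $p\ge2$, and can cost a power of the budget for every $1\le p<2$.

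## 1 Introduction

The number of observations that a regression problem deserves depends on its smoothness. Suppose that there are $K$ tasks, and that an observation from task $k$ is a pair $(X,Y)$ with

$$Y=f_k(X)+\epsilon,\qquad X\sim \mathrm{Unif}[0,1],\quad \epsilon\sim N(0,1), \tag{1}$$

where $X$ and $\epsilon$ are independent. If $f_k$ has smoothness $s_k$, then $x_k$ observations give integrated squared error of order $x_k^{-\alpha_k}$, with $\alpha_k=2s_k/(2s_k+1)$. With known smoothness and $N$ observations in all, the best fixed allocation has total risk of order

$$\inf_{x}\ \sum_{k=1}^K x_k^{-\alpha_k}. \tag{2}$$

Here and below, $\inf_x$ is over positive real vectors with $\sum_kx_k\le N$.

When the smoothness is unknown, the allocation must be learned along with the functions. Adaptive estimators do not settle the matter. They attain the right error without revealing its size, and a rough function can look exactly like a smooth one until many samples have been spent on it.

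Gu [14] poses this allocation problem at the end of a study of sequential local polynomial regression (see also [15]). The same discussion asks about spatially inhomogeneous smoothness. We solve the allocation problem up to logarithms, and find that spatial inhomogeneity is what makes it expensive under integrated squared error.

Allocation is well understood for means with unknown variances [3, 10], where the difficulty of a task is easy to estimate. The closest earlier work is by Locatelli, Carpentier and Valko [23]. They divide a budget among matrix completion problems of unknown rank, using the adaptive confidence sets that exist in their setting. Over smoothness classes, confidence sets can adapt only to a limited extent [8, 9, 18, 24, 27]. Efromovich [13] found a related limit for sequential estimation with assigned risk. Belitser [5] allocates measurements among the coefficients of one function in a known class, and Bull [7] chooses design points adaptively for one function. To our knowledge, matching upper and lower bounds for allocation among general nonparametric classes have not appeared.

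Our explicit rates involve signal detection [16]. Detection rates are known for Besov classes [21] and quadratically convex classes [22], and more general sets are studied in [1, 17]. Robins and van der Vaart [27] show that estimation and detection rates both bound the size of an honest confidence set from below. We will need a converse to their bound as a tool.

Our main result, Theorem 3.2, reduces the sequential problem with $K$ tasks to fixed-sample problems with two classes. It needs no convexity, nesting or Gaussian structure, only a bounded metric loss and assumptions (A1) and (A2) below. For model (1), with $f_k$ in the Besov class $B(s_k,p_k)$ of §4.4, the minimax risk is, up to a factor of order $\log N$,

$$\inf_x\sum_{k=1}^K x_k^{-\alpha_k}\;+\;\sum_{k=1}^K\Big(\frac KN\Big)^{\beta_k},
\qquad \beta_k=1-\frac1{4s_k+2-2/\min(p_k,2)}. \tag{3}$$

This is attained in nearly linear time, without knowledge of any $s_k$ or $p_k$ (Theorem 4.8). For example, take about $N^{1/6}$ tasks, one in $B(1,1)$ and the rest constant. Up to logarithms, the equal allocation has risk $N^{-5/9}$ and the best policy has risk $N^{-5/8}$. A learner who is told which task is hard attains $N^{-2/3}$.

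In §2 we define the problem and a general policy. In §3 we bound the minimax risk. In §4 we treat learners who do not know how many tasks lie in each class, and derive the explicit rates. In §5 we give examples, including one showing that a logarithmic loss is necessary. The longer proofs are in the Appendix.

## 2 Sequential Sample Allocation

Let $\{P_\theta:\theta\in\Theta\}$ be a statistical model and let $d\le1$ be a separable pseudometric on $\Theta$. Any bounded distance can be rescaled to satisfy this. The loss is $\ell=d^r$ for a fixed $r\ge1$. We are given classes $F_1,\dots,F_K\subset\Theta$, not necessarily distinct, and assume:

- **(A1)** The classes have a common point $\theta_0$.
- **(A2)** Each class is totally bounded for $d(\theta,\theta')+\mathrm{TV}(P_\theta,P_{\theta'})$.

A vector $(\theta_1,\dots,\theta_K)$ is *admissible* if $\theta_k\in F_{\sigma(k)}$ for all $k$, for some permutation $\sigma$. Thus the learner does not know which class belongs to which task.

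A *policy* repeatedly picks a task $k$, using the past data and random bits, and receives a fresh observation from $P_{\theta_k}$. After at most $N$ observations it returns estimates. The minimax risk is

$$R^*(N)=\inf_{\text{policies}}\ \sup_{\text{admissible}}\ \mathbb E\sum_{k=1}^K\ell(\hat\theta_k,\theta_k). \tag{4}$$

We compare (4) with a problem that has one task and a fixed sample size. For $F,G\subset\Theta$, an *$(F,G,n,t)$-rule* is a randomized rule that sees $\lfloor n\rfloor$ observations and either answers with an estimate or abstains. It must satisfy

$$\sup_{\theta\in G}P_\theta(\text{abstain})\le\tfrac1{10},\qquad
\sup_{\theta\in F\cup G}P_\theta\big(\text{answer and }\ell(\hat\theta,\theta)>t\big)\le\tfrac1{10}.$$

Define

$$\omega(F,G;n)=\inf\{t>0:\text{an }(F,G,n,t)\text{-rule exists}\}. \tag{5}$$

Reading abstention as the confidence set $\Theta$, this is the smallest size on $G$ of a confidence ball that is honest over $F\cup G$. When $G\subset F$, it is nondecreasing in each of the two classes.

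The error probabilities can be reduced by the majority device of Nemirovski and Yudin [26].

**Lemma 2.1.** *An $(F,G,n,t)$-rule yields a boosted rule on $m\lfloor n\rfloor$ observations with the following property. For each $\theta\in F\cup G$, with probability at least $1-e^{-m/6}$, any answer is within distance $3t^{1/r}$ of $\theta$, and an answer is given if $\theta\in G$.*

*Proof.* Run the rule on $m$ independent blocks. Return an answer that lies within $2t^{1/r}$ of more than $m/2$ of the answers, and abstain if there is none. Call an answer correct if its loss is at most $t$.

If at most $m/2$ answers are incorrect, any returned point is within $2t^{1/r}$ of a correct answer. If more than $m/2$ are correct, a point is also sure to be returned. A block gives an incorrect answer with probability at most $1/10$, and on $G$ it gives a correct one with probability at least $4/5$. Hoeffding's inequality completes the proof. □

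The **pairwise policy** uses weights $w_1\ge\dots\ge w_K>0$ that sum to one, after renumbering the classes. It also uses a number $R$ such that

$$t_k:=Rw_k>\omega(F_k,F_j;Nw_j)\qquad\text{for all }k\le j.$$

It treats each task separately. For $j=K,K-1,\dots,1$:

1. Extend the sample from this task to size $m\lfloor Nw_j\rfloor$.
2. For each $k\le j$, run the boosted $(F_k,F_j,Nw_j,t_k)$-rule. Call its answer $\hat\theta_{kj}$.
3. If all these rules answer, and $d(\hat\theta_{kj},\hat\theta_{jj})\le6t_k^{1/r}$ for all $k\le j$, stop and return $\hat\theta_{jj}$.

The policy returns $\theta_0$ for any task that does not stop, or that cannot be served within a total budget of $mN$. The comparison in step 3 is in the spirit of Lepski's method [20].

## 3 Risk Analysis

We show that the pairwise policy, with the best weights, is nearly minimax. The relevant quantity is

$$\Phi(N)=\inf_w\ \max_{(k,j):\,w_j\le w_k}\ \frac{\omega(F_k,F_j;Nw_j)}{w_k}, \tag{6}$$

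where $w$ ranges over positive vectors that sum to one.

### 3.1 Reduction to a Single Task

An arbitrary policy can treat one task differently according to what it sees in the others. The next lemma shows that this dependence can be removed.

**Lemma 3.1.** *Assume (A1) and (A2), and let $R>R^*(N)$. There are weights $w_k\ge1/(5K)$ summing to one, and a sequential procedure for a single task, with the following property. Put*

$$n_k=1000Nw_k,\qquad t_k=1000Rw_k.$$

*For every $k$ and every $\theta\in F_k$, with probability at least $9/10$, the procedure uses at most $n_k$ observations and has loss at most $t_k$. The procedure does not depend on $k$.*

The proof, in §A.1, lets the classes compete in a game and surrounds the real task with simulated tasks drawn from an equilibrium. The lemma has two consequences that we will use later.

- **(E)** For each $k$, some estimator based on $\lfloor n_k\rfloor$ observations has loss at most $t_k$ with probability at least $9/10$, uniformly on $F_k$.
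- **(T)** For each $k$, some test based on $\lfloor1000N/K\rfloor$ observations distinguishes $\theta_0$ from $\{\theta\in F_k:\ell(\theta,\theta_0)>2^rt_k\}$, with the two worst-case errors summing to at most $3/10$.

For (E), interrupt the procedure if it asks for more than $n_k$ observations. For (T), accept $\theta_0$ when the procedure stops within $1000N/K$ observations and $\ell(\hat\theta,\theta_0)\le t_k$. Since $\theta_0$ lies in every class and some $w_j\le1/K$, the first error is at most $2/10$. By the triangle inequality, the second is at most $1/10$.

### 3.2 Optimal Risk for General Classes

**Theorem 3.2.** *Assume (A1) and (A2). For $0<\delta<1$, let $m=\lceil6\log(K^3/\delta)\rceil$. Then*

$$R^*(N)\ge\frac{\Phi(1000N)}{1000}\qquad\text{and}\qquad R^*(mN)\le9^r\,\Phi(N)+\delta. \tag{7}$$

*Proof.* Take $R>R^*(N)$ and the procedure of Lemma 3.1. Suppose $w_j\le w_k$. Run the procedure, and abstain if it asks for more than $n_j$ observations. On $F_j$ this happens with probability at most $1/10$. Since $t_j\le t_k$, an answer with loss above $t_k$ has probability at most $1/10$ on both $F_j$ and $F_k$. Hence

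$$\omega(F_k,F_j;1000Nw_j)\le1000Rw_k.$$

Letting $R$ decrease to $R^*(N)$ gives the first inequality.

For the second, take $R>\Phi(N)$ and weights for which the maximum in (6) is below $R$. Run the pairwise policy, and consider the task whose class is $F_k$. Apply Lemma 2.1 to the rules indexed by $(k,j)$ with $j\ge k$, and by $(i,k)$ with $i<k$. There are $K$ such rules. Suppose that all their guarantees hold.

If the task reaches level $k$, all the rules at that level answer, and for $i\le k$,

$$d(\hat\theta_{ik},\hat\theta_{kk})\le3t_i^{1/r}+3t_k^{1/r}\le6t_i^{1/r}.$$

So the task stops at some level $j\ge k$, after at most $mNw_k$ observations. Its error is at most

$$d(\hat\theta_{jj},\hat\theta_{kj})+d(\hat\theta_{kj},\theta)\le9t_k^{1/r}.$$

With probability at least $1-K^2e^{-m/6}$, this holds for every task. The budget $mN$ then suffices, and the total loss is at most $9^rR$. Otherwise the total loss is at most $K$. Let $R$ decrease to $\Phi(N)$. □

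## 4 Adapting to Unknown Smoothness

The pairwise policy knows the list $F_1,\dots,F_K$. The policies in this section know only a *dictionary* from which the list is drawn. Each nearly attains (4) for all such lists simultaneously.

### 4.1 Nested classes

For a nested list $F_1\supset\dots\supset F_K$, the optimization over weights can be dropped. Define

$$\Psi(N)=\max_{1\le k\le j\le K}k\,\omega(F_k,F_j;N/j). \tag{8}$$

Each term describes $k$ hard tasks hidden among $j$ candidates, which can be given about $N/j$ observations each.

**Theorem 4.1.** *Let the dictionary be a chain of $M$ nonempty nested classes satisfying (A2). For $0<\delta<1$, put $q=1+\lfloor\log_2K\rfloor$ and $m=\lceil6\log(4K^2M^2/\delta)\rceil$. There is one policy with budget $2qmN$ whose risk is at most $2q\,9^r\Psi(N)+\delta$ for every list from the dictionary. For every such list, $R^*(N)\ge\Psi(1000N)/1000$.*

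*Proof.* A parameter in $F_k$ also lies in $F_1,\dots,F_{k-1}$, and $\min_{i\le k}w_i\le1/k$. So the guarantee of Lemma 3.1 holds with $1/k$ in place of $w_k$. The lower bound follows as in Theorem 3.2.

For the upper bound we use successive halving [19]. When $j$ tasks remain, put $i=\lfloor j/2\rfloor+1$ and draw $m\lfloor N/i\rfloor$ fresh observations from each. For all $G\subset F$ in the dictionary, run the boosted rule with

$$t_{FG}=\omega(F,G;N/i)+\eta,\qquad \eta=\delta/(2K9^r).$$

A task *passes* $G$ if, for every $F\supset G$, the rule answers and $d(\hat\theta_{FG},\hat\theta_{GG})\le6t_{FG}^{1/r}$. Let $\hat G$ be the smallest class that it passes. Retire the $\lceil j/2\rceil$ tasks with the smallest $\hat G$, with estimates $\hat\theta_{\hat G\hat G}$. Tasks that pass nothing rank last, and get an arbitrary estimate if retired. There are $q$ rounds, each costing at most $2mN$.

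All applicable guarantees of Lemma 2.1 hold with probability at least $1-2KM^2e^{-m/6}$. On this event, a task passes every class that contains its parameter. At most $i-1$ tasks lie outside $F_i$, so every retired task has $\hat G\subset F_i$.

A retired task with class $F_k$ lies in $F_{\min(k,i)}\supset\hat G$. Its loss is therefore at most

$$9^r\big[\omega(F_{\min(k,i)},F_i;N/i)+\eta\big]\le9^r\big[(1/k+1/i)\Psi(N)+\eta\big].$$

The terms $1/k$ sum to at most $q$, and the terms $1/i$ sum to at most one in each round. The terms $\eta$ and the failure event each contribute at most $\delta/2$. □

### 4.2 An index procedure

Under squared error we can also handle dictionaries that are not nested. We use an estimator that reports a number $U\ge0$ along with its estimate. This number accounts for the part of the loss that is visible in the data.

The **index policy** starts by running the estimator on $n_0=\lfloor N/(2K)\rfloor$ observations from each task. For each task it keeps the latest batch size $z_k$, the smallest report $U_k$ so far, and the estimate that came with that report. It then repeats two steps.

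1. Select a task that maximizes $U_k/z_k$.
2. If fewer than $2z_k$ observations remain, stop. Otherwise run the estimator on $2z_k$ fresh observations from that task.

Similar indices appear in [10, 23], where they are built from upper confidence bounds. Our reports may fall well below the true loss.

**Lemma 4.2.** *Suppose that on task $k$, for each batch size $n_0\le n\le N$, with probability at least $1-\delta$,*

$$U\le a_k(n)\qquad\text{and}\qquad\ell(\hat\theta,\theta_k)\le U+b_k(n), \tag{9}$$

*where $a_k,b_k$ are nonnegative and nonincreasing on $(0,\infty)$, and $n_0\ge1$. Then, with probability at least $1-N\delta$, the total loss of the index policy is at most*

$$16\inf_x\sum_ka_k(x_k/16)+\sum_kb_k(n_0).$$

*Proof.* There are at most $N$ batches. Assume that (9) holds for all of them. The indices never increase, so every selection was made at an index of at least $\lambda$, the final maximum.

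Let $v_k$ be the largest value of $z_k$ at which task $k$ was selected, counting the final selection. Put $v_k=0$ if it was never selected. The total number of observations requested exceeds $N$ and is at most $N/2+4\sum_kv_k$. Hence $\sum_kv_k>N/8$.

Fix an allocation $x$ and let $A=\{k:v_k\ge x_k/16\}$. Then $\sum_{k\in A}v_k\ge N/16$. For $k\in A$ we have $\lambda v_k\le a_k(v_k)\le a_k(x_k/16)$. Therefore, at the end,

$$\sum_kU_k\le\lambda\sum_kz_k\le\lambda N\le16\sum_ka_k(x_k/16).$$

The second inequality in (9) finishes the proof. □

### 4.3 Risk bound for solid classes

In the Gaussian sequence model, $P_\theta=N(\theta,I_D)$ and the loss is $\|\hat\theta-\theta\|^2$. A set $F\subset\mathbb R^D$ is *solid* if $\theta\in F$ and $|\theta_i'|\le|\theta_i|$ for all $i$ imply $\theta'\in F$. Examples include ellipsoids, Besov bodies, weak $\ell_p$ balls, and sparse or group-sparse vectors.

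For real $n>0$, the *ideal risk* is

$$I_F(n)=\sup_{\theta\in F}\sum_i\min(\theta_i^2,1/n).$$

It governs estimation over solid classes up to a logarithm [11, 12]. The *squared detection radius* $\rho_F^2(n)$ is the infimum of those $t$ for which $0$ can be tested against $\{\theta\in F:\|\theta\|^2\ge t\}$, from $y\sim N(\theta,I_D/n)$, with errors summing to at most $1/2$. Both functions are nonincreasing, and for $A\ge1$,

$$I_F(n)\le A\,I_F(An),\qquad\rho_F^2(n)\le A\,\rho_F^2(An). \tag{10}$$

To see the second inequality, apply a test for sample size $An$ to $y/\sqrt A$, noting that $\theta/\sqrt A\in F$.

Fix a dictionary of $M$ solid sets. Assume that each lies in the ball of radius $B$ about zero and contains $e_1$, so that every task has at least one unknown coefficient. Put $L=C_0\log(2BDMN)$, where $C_0$ is a large absolute constant. In this subsection, $c$ and $C$ are positive absolute constants.

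**Lemma 4.3.** *For $2\le n\le N$ there is a pair $(\hat\theta,U)$, computed from $n$ observations, with $\|\hat\theta\|\le B$ and the following property. For every $F$ in the dictionary and every $\theta\in F$, with probability at least $1-(BN)^{-3}$,*

$$U\le CL\,I_F(n),\qquad\|\hat\theta-\theta\|^2\le U+CL\,\rho_F^2(n).$$

The proof is in §A.2.

**Theorem 4.4.** *Let $N\ge4K$. For a list from this dictionary, put*

$$\Gamma=\inf_x\sum_kI_{F_k}(x_k)+\sum_k\rho^2_{F_k}(N/K). \tag{11}$$

*Then $c\,\Gamma\le R^*(N)\le CL\,\Gamma$. One policy attains the upper bound for all lists.*

*Proof.* At least half of the $x_k$ are at most $2N/K$, and $I_F(x)\ge\min(1,1/x)$. So the first term of $\Gamma$ is at least $K^2/(4N)$. The upper bound now follows from Lemmas 4.2 and 4.3 and from (10), since the failure event contributes at most $4B^2KN(BN)^{-3}\le4/N$.

For the lower bound, (A1) and (A2) hold with $\theta_0=0$, and estimates can be projected onto the ball of radius $B$. Take $R>R^*(N)$ and apply Lemma 3.1, whose statement is unchanged by rescaling the loss.

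Given $\theta\in F_k$, put $a_i^2=\min(\theta_i^2,1/n_k)$ and $S=\sum_ia_i^2$. Use the uniform prior on the vectors $(\pm a_i)$, all of which lie in $F_k$. Let $W$ be the sum of $a_i^2$ over the coordinates whose sign the estimator in (E) gets wrong. Each sign is wrong with probability at least $P(N(0,1)>1)>0.15$. Also, $W$ is bounded both by the loss and by $S$. Thus

$$0.15\,S\le\mathbb EW\le t_k+S/10,$$

which gives $I_{F_k}(1000Nw_k)\le20t_k$. Consequence (T) gives $\rho_{F_k}^2(1000N/K)\le4t_k$. Sum over $k$, using (10) and $\sum_kt_k=1000R$. □

**Corollary 4.5.** *Suppose in addition that each $F_k$ is compact and that $\{(\theta_i^2):\theta\in F_k\}$ is convex. Then the second term of (11) is at most $C$ times the first.*

*Proof.* Fix $F=F_k$ and $x>0$. Following the approach of [12], apply the bilinear minimax theorem to get

$$I_F(x)=\min_{v\in[0,1]^D}\max_{\theta\in F}\sum_i\big[(1-v_i)\theta_i^2+v_i/x\big].$$

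For a minimizer $v$, let $V=\{i:v_i\ge1/2\}$. Then $|V|/x+\|\theta_{V^c}\|^2\le2I_F(x)$ on $F$. By Chebyshev's inequality, the chi-square test on $V$ detects $\|\theta_V\|^2>C\sqrt{|V|}/n$. Since $\sqrt{|V|}/n\le|V|/x+x/n^2$, we obtain

$$\rho_F^2(n)\le C\big[I_F(x)+x/n^2\big].$$

Take $n=N/K$ and $x=x_k$, and sum. The last terms add up to at most $CK^2/N$. □

### 4.4 Risk bound for Besov classes in regression

We return to model (1) with squared $L_2$ loss. Fix a periodized orthonormal basis of bounded, compactly supported wavelets, and let $\theta_j\in\mathbb R^{2^j}$ be the coefficients of $f$ at level $j\ge0$. For $1\le p\le\infty$ and $s\ge1/\min(p,2)$, define

$$B(s,p)=\big\{f:\|f\|_\infty\le1,\ \ \|\theta_j\|_p\le2^{-j(s+1/2-1/p)}\text{ for all }j\ge0\big\}.$$

Let $\alpha$ and $\beta$ be the exponents in (2) and (3). For $p<2$, $\beta$ is the detection exponent that Lepski and Spokoiny [21] found in white noise. We also allow $s=\infty$, meaning the constant functions with values in $[-1,1]$, for which $\alpha=\beta=1$. Constants may now depend on the wavelet, but not on $s$ or $p$. Let $L$ be the least odd integer above $C_0\log N$.

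**Lemma 4.6.** *For $3L\le n\le N$ there is a pair $(\hat f,U)$, computed from $n$ observations, with $\|\hat f\|_\infty\le1$ and the following property. For every $(s,p)$ as above and every $f\in B(s,p)$, with probability at least $1-N^{-3}$,*

$$U\le CLn^{-\alpha},\qquad\|\hat f-f\|^2\le U+CLn^{-\beta}.$$

*The computation takes $O(nL)$ arithmetic operations and wavelet evaluations.*

**Lemma 4.7.** *Suppose that $\lfloor n\rfloor\ge1$ observations are available.*

*(a) If an estimator has loss at most $t$ with probability at least $9/10$ uniformly on $B(s,p)$, then $t\ge cn^{-\alpha}$.*

*(b) Let $p<2$ and $s<\infty$. If $0$ can be tested against $\{f\in B(s,p):\|f\|^2>t\}$ with errors summing to at most $1/2$, then $t\ge cn^{-\beta}$.*

The proofs are in §A.3 and §A.4.

**Theorem 4.8.** *Let $N\ge\max(K,2)$ and $F_k=B(s_k,p_k)$, and let $\Gamma$ be the quantity (3). Then*

$$c\,\Gamma\le R^*(N)\le C\,\Gamma\log N.$$

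*The upper bound is attained by a policy that does not depend on the $(s_k,p_k)$ and uses $O(N\log N)$ arithmetic operations and wavelet evaluations. If all $p_k\ge2$, then $\Gamma$ is within a constant factor of (2).*

*Proof.* If $n_0\ge3L$, combine Lemmas 4.2 and 4.6, keeping the indices in a heap. The failure event contributes at most $4/N$, while $\Gamma\ge K^2/N$. If $n_0<3L$, return zero for every task. The risk is then at most $K\le6LK^2/N\le6L\Gamma$.

When $p_k\ge2$ or $s_k=\infty$, we have $\beta_k=2\alpha_k/(1+\alpha_k)$. Consequently, for every $x_k>0$,

$$(K/N)^{\beta_k}\le\max\{x_k^{-\alpha_k},\ x_k(K/N)^2\}.$$

As in Theorem 4.4, the quantity (2) is at least $K^2/(4N)$. So these tasks contribute at most five times (2) to the second term of (3). This proves the last assertion.

For the lower bound, (A1) holds with $\theta_0=0$. The classes are totally bounded in $L_2$, and $\mathrm{TV}(P_f,P_g)\le\|f-g\|$, so (A2) holds. Take $R>R^*(N)$. By (E) and Lemma 4.7(a), $(Nw_k)^{-\alpha_k}\le CRw_k$ for every $k$. By (T) and Lemma 4.7(b), $(K/N)^{\beta_k}\le CRw_k$ whenever $p_k<2$ and $s_k<\infty$. Summing gives $\Gamma\le CR$. □

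## 5 Examples

**Spatial inhomogeneity has a polynomial price.** Take one task in $B(s,p)$ with $s<\infty$, and $K-1$ constant tasks, where $K\asymp N^{1/(4s+2)}$. The quantity (2) is of order $N^{-2s/(2s+1)}$. The detection term of the hard task is of order $N^{-\beta(4s+1)/(4s+2)}$. These agree when $p\ge2$. For every $p<2$ we have $\beta<4s/(4s+1)$, so the detection term is larger by a power of $N$. The example in §1 is the case $s=p=1$.

**Pointwise loss leaves nothing to gain.** In model (1), let the loss be squared error at $1/2$. Let $F_k$ consist of the functions bounded by one with Hölder exponent $s_k\in(0,1]$ and Hölder constant one. With $h=n^{-1/(2s_k+1)}$, the function $\frac12(h^{s_k}-|x-\frac12|^{s_k})_+$ lies in $F_k$. Its Kullback–Leibler divergence from zero over $n$ observations is at most $1/4$. Pinsker's inequality and (T) give

$$R^*(N)\ge c\sum_k(K/N)^{\alpha_k}.$$

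This is the rate of the equal allocation with correctly tuned estimators.

**A logarithm is necessary.** In the sequence model with $D=K+1$, let $F_k=\{te_1,\,te_{k+1}:|t|\le1\}$. Let $K$ be large and $N\ge K\log K$. Two classes span at most three dimensions, so both (6) and (11) are $O(K^2/N)$.

Now take $\theta_k=ae_{\sigma(k)+1}$, with $\sigma$ a uniform permutation and $a^2=K\log K/(8N)$. Under any policy, the mutual information between $\sigma$ and the data is at most $Na^2/2=K\log K/16$. A fixed guess gets at least half the labels right with probability at most $2^K\lfloor K/2\rfloor!/K!\le K^{-K/4}$. By Fano's inequality, rounding the estimates to the nearest candidates gets at least half the labels wrong with probability at least $1/2$. Each wrong label costs at least $a^2/2$, so

$$R^*(N)\ge\frac{K^2\log K}{64N}.$$

Taking $N=K^3$ and $\delta=1/K$ shows that the logarithms in Theorems 3.2 and 4.4 cannot in general be replaced by anything of smaller order.

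## 6 Summary and Conclusions

Under (A1) and (A2), sequential allocation among many tasks reduces, up to a logarithm in the budget, to confidence balls for pairs of classes. For nested classes, one policy nearly attains the resulting risk for every list. For the solid and Besov classes of §4, the risk splits into an estimation term and a detection term. This answers the allocation question of [14] at the level of rates, up to a logarithm. Tasks can be served nearly as well as by an oracle when $p\ge2$, and this can fail polynomially when $p<2$.

Several questions remain. The general policies need not be computationally efficient, although the Besov policy is. Our explicit regression rates assume a uniform design and Gaussian noise. For other designs and losses Theorem 3.2 still applies under its assumptions, but the modulus (5) has to be evaluated. We have also not determined whether the logarithm in Theorem 4.8 is needed.

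## A Proofs of the results

### A.1 Proof of Lemma 3.1

Embedding one real instance among simulated ones is familiar from direct-sum arguments [4]. Here the simulation must work for every parameter in every class, and the class of the real task is unknown.

Take a policy with maximal risk at most $R$, and let it first relabel the tasks uniformly at random. This does not increase its maximal risk, and makes its law equivariant under permutations of the tasks. If it takes $N_k$ observations from task $k$, put

$$Z_k=N_k/N+\ell(\hat\theta_k,\theta_k)/R.$$

Then $\sum_k\mathbb EZ_k\le2$ for every admissible vector.

Consider a game in which player $k$ chooses $\theta_k\in F_k$. Each position is independently *idle* with probability $19/20$, in which case its parameter is replaced by $\theta_0$. By (A1), the resulting vector is admissible. The payoff to player $k$ is

$$g_k(\theta_1,\dots,\theta_K)=\mathbb E[Z_k\mid k\text{ is not idle}].$$

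Since $\mathbb EZ_k\ge g_k/20$, we have $\sum_kg_k\le40$.

Changing $\theta_k$ to $\theta_k'$ changes $g_k$ by at most

$$(1+1/R)\,N\,\mathrm{TV}(P_{\theta_k},P_{\theta_k'})+r\,d(\theta_k,\theta_k')/R.$$

By (A2), each $F_k$ has a finite subset that approximates it to within $1/K$ in this quantity. Restrict the players to these subsets. Every finite game has an equilibrium in independent mixed strategies [25]. Call it $(\pi_1,\dots,\pi_K)$, with payoffs $v_k\ge0$. Then $\sum_kv_k\le40$. Moreover, any $\theta\in F_k$ played against $(\pi_j)_{j\ne k}$ earns at most $v_k+1/K$. Define $w_k$ by

$$50w_k=v_k+\frac{50-\sum_jv_j}{K}\ \ge\ v_k+\frac{10}K.$$

The single-task procedure draws $\theta_j\sim\pi_j$ and the idle indicators, all independently. It puts the real task in the first idle position, simulates all the other positions, runs the policy, and returns the estimate for the real task. If no position is idle, it returns $\theta_0$.

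Suppose the real parameter is $\theta\in F_k$, and condition on position $k$ being idle. Moving the real task to position $k$ only exchanges it with a copy of $\theta_0$. By equivariance, this does not change the joint law of its sample count $T$ and its estimate. After the move, the other positions have exactly their equilibrium law. Hence

$$\mathbb E\big[T/N+\ell(\hat\theta,\theta)/R\ \big|\ k\text{ idle}\big]\le v_k+1/K\le50w_k.$$

By Markov's inequality, the quantity inside the expectation exceeds $1000w_k$ with conditional probability at most $1/20$. Position $k$ fails to be idle with probability $1/20$. □

### A.2 Proof of Lemma 4.3

We first show that detectable signals with small coordinates can be found by scanning a short list of coordinate sets. The argument combines Ingster's second-moment calculation [16] with a greedy covering reminiscent of spread arguments in combinatorics [2]. Put $H=\sum_{i\le D}1/i$.

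**Lemma A.1.** *Let $F\subset\mathbb R^D$ be solid and let $n'>0$. There is a finite list of pairs $(V,b)$, with $V\subset\{1,\dots,D\}$ and integer order $b\ge1$, that has at most $65D^{b+2}$ pairs of each order $b$ and the following property. If $\theta\in F$, $\|\theta\|_\infty^2\le1/n'$ and $\|\theta\|^2>\rho_F^2(n')+1/n'$, then some pair satisfies*

$$n'\|\theta_V\|^2\ge\tfrac1{32}\big(b+\sqrt{b|V|/H}\big). \tag{12}$$

*Proof.* Let $\mathcal U$ be the set of $u\in\{0,1/D,\dots,1\}^D$ such that $(\sqrt{u_i/n'})_i\in F$ and $\sum_iu_i>n'\rho_F^2(n')$. For $\theta$ as in the statement, rounding each $n'\theta_i^2$ down gives an element of $\mathcal U$. Say that $(V,b)$ *covers* $u$ if $\sum_{i\in V}u_i$ is at least the right side of (12). It suffices to cover $\mathcal U$.

Suppose that a nonempty set $\mathcal U'$ is still uncovered. Draw $u$ uniformly from it, and put $\theta_i=\pm\sqrt{u_i/n'}$ with independent fair signs. By the definition of $\rho_F$, the resulting mixture is at total variation distance at least $1/2$ from the null. Its chi-square divergence is therefore at least one.

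For $A\subset\{1,\dots,D\}$, put $\pi(A)=\mathbb E\prod_{i\in A}u_i$. With $\tilde u$ an independent copy of $u$,

$$2\le1+\chi^2=\mathbb E\prod_i\cosh\sqrt{u_i\tilde u_i}\le\mathbb E\prod_i(1+u_i\tilde u_i)=\sum_{b\ge0}E_b,$$

where $E_b=\sum_{|A|=b}\pi(A)^2$. Since $E_0=1$, some $b\ge1$ has $E_b>E_{b-1}/3$. Also,

$$bE_b=\sum_{|A|=b-1}\ \sum_{i\notin A}\pi(A\cup\{i\})^2.$$

So there is a set $A$ of size $b-1$, with $\pi(A)>0$, for which the vector

$$v_i=\mathbf 1\{i\notin A\}\,\pi(A\cup\{i\})/\pi(A)\in[0,1]$$

satisfies $\|v\|^2>b/3$.

Let $S_j$ be the sum of the $j$ largest entries of $v$. We claim that $S_j\ge(b+\sqrt{bj/H})/16$ for some $j$. Otherwise the $j$th largest entry is at most $\min\{1,b/(16j)\}+\sqrt{b/(jH)}/16$ for every $j$. Since $\sum_{j\ge1}\min(1,a/j)^2\le2a$, this would give $\|v\|^2\le b/4+b/128<b/3$.

Take such a $j$, let $V$ index the $j$ largest entries, and add $(V,b)$ to the list. Weight the elements of $\mathcal U'$ by $\prod_{i\in A}u_i$. The weighted mean of $\sum_{i\in V}u_i$ is at least $S_j\ge1/16$, and this sum never exceeds $D$. So elements carrying at least a fraction $1/(32D)$ of the weight have sum at least $S_j/2$. These elements are now covered.

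Repeat until nothing is uncovered. For a fixed $A$, the total uncovered weight starts at no more than $(D+1)^D$, and is at least $D^{-D}$ while it is positive. Hence $A$ is used at most $1+32D^2\log(D(D+1))\le65D^3$ times. There are at most $D^{b-1}$ sets of size $b-1$. □

We now construct the estimator and its report.

**Thresholding.** Let $\nu=\lfloor n/2\rfloor$, and form independent averages $y,y'\sim N(\theta,I_D/\nu)$. Put $J=\{i:y_i^2>4L/\nu\}$ and $h=\theta_{J^c}$. Let $\hat\theta$ be the projection of $y_J$ onto the ball of radius $B$.

Except with probability $2De^{-L/2}$, we have $(y_i-\theta_i)^2\le L/\nu$ for all $i$. Then $\theta_i^2>L/\nu$ on $J$, and $\|h\|_\infty^2\le9L/\nu$. It follows that

$$\|\hat\theta-\theta\|^2\le|J|L/\nu+\|h\|^2\le9L\,I_F(\nu). \tag{13}$$

**A uniform deviation bound.** Put $n'=\nu/(2^{13}L)$ and pool the lists of Lemma A.1 over the dictionary. The *scale* of a pair $(V,b)$ is the least integer $z\ge0$ with $|V|\le4^zbL$. Its penalty is

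$$\mathrm{pen}(V,b)=2^zbL\le2\big(bL+\sqrt{b|V|L}\big).$$

For a subfamily $\mathcal S$ of the pooled list, let $W(\mathcal S)$ be the union of its sets, and let $\mathrm{pen}(\mathcal S)$ be the sum of its penalties. For any set $W$, put

$$X_W=\sum_{i\in W\setminus J}(\nu y_i'^2-1),\qquad\mu_W=\nu\|h_W\|^2.$$

A chi-square variable with $k$ degrees of freedom and noncentrality $\mu$ differs from its mean by more than $2\sqrt{(k+2\mu)x}+2x$ with probability at most $2e^{-x}$ [6, Lemma 8.1]. So, conditionally on $y$, with probability at least $1-2e^{-x}$,

$$|X_W-\mu_W|\le\mu_W/2+2\sqrt{|W|x}+6x. \tag{14}$$

The number of subfamilies with total order $b$ is at most $2^b(65MD^3)^b\le e^{bL/2}$. For each nonempty subfamily, apply (14) with $x=bL$ to the set of indices that it covers only through members of its lowest scale. All these bounds hold except with probability $4e^{-L/2}$.

Now fix any $\mathcal S$. Partition $W(\mathcal S)$ into sets $W_z$, according to the highest scale at which each index is covered. Let $x_z$ be $L$ times the total order of the members of scale at least $z$. Each nonempty $W_z$ is the set just associated with that subfamily, and $|W_z|\le4^zx_z$. Thus (14) bounds its deviation by $\mu_{W_z}/2+8\cdot2^zx_z$. Since $\sum_z2^zx_z\le2\,\mathrm{pen}(\mathcal S)$,

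$$|X_{W(\mathcal S)}-\mu_{W(\mathcal S)}|\le\mu_{W(\mathcal S)}/2+16\,\mathrm{pen}(\mathcal S). \tag{15}$$

**The report.** Allowing the empty subfamily, define

$$T=\max_{\mathcal S}\big[X_{W(\mathcal S)}-16\,\mathrm{pen}(\mathcal S)\big],\qquad U=\frac{|J|L+4T}\nu+\frac1{n'}.$$

By (15), $0\le T\le\frac32\nu\|h\|^2$. Together with (10), (13) and $I_F(\nu)\ge1/\nu$, this gives $U\le CL\,I_F(n)$.

For the other inequality, note that every restriction of $h$ lies in $F$ and has squared entries at most $1/n'$. Start with $g=h$. While $\|g\|^2>\rho_F^2(n')+1/n'$, choose a pair for $g$ by Lemma A.1, and then set $g_V$ to zero. Since $H\le L$, the part removed satisfies

$$\nu\|g_V\|^2\ge2^8\big(bL+\sqrt{b|V|L}\big)\ge128\,\mathrm{pen}(V,b).$$

The process ends with a subfamily $\mathcal S$ for which $\mu_{W(\mathcal S)}\ge128\,\mathrm{pen}(\mathcal S)$. By (15), $T\ge\mu_{W(\mathcal S)}/4$. Therefore

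$$\|h\|^2\le4T/\nu+\rho_F^2(n')+1/n'.$$

By (13) and (10), the loss is at most $U+\rho_F^2(n')\le U+CL\rho_F^2(n)$. The total failure probability is at most $(2D+4)e^{-L/2}$, which is below $(BN)^{-3}$ for large $C_0$. □

### A.3 Proof of Lemma 4.6

Since $B(s,p)\subset B(s,2)$ for $p>2$, we may assume $p\le2$. Treat the constant function as a second copy of level zero, and keep the levels with $2^j\le n$. Since $\|\theta_j\|_2^2\le2^{-j}$, the discarded levels have total squared norm at most $2/n$.

Form $3L$ groups of $\nu=\lfloor n/(3L)\rfloor$ observations, and put $\tau^2=8/\nu$. Each group gives a vector $z$ of empirical coefficients, the averages of $Y\psi_i(X)$. It has mean $\theta$. Its covariance is at most $(2/\nu)I$, because $\mathbb E[Y^2g(X)^2]\le2\|g\|^2$ for every $g$.

Let $y$ be the coordinatewise median over the first $L$ groups. By the inequalities of Chebyshev and Hoeffding, each bound $|y_i-\theta_i|\le\tau$ fails with probability at most $e^{-L/8}$. Put $J=\{i:|y_i|>2\tau\}$, and let $\hat f$ be $\sum_{i\in J}y_i\psi_i$ clipped to $[-1,1]$.

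Let $E_j$ be the sum of $\theta_i^2$ over the indices at level $j$ outside $J$. Pair the remaining groups, and for each pair compute $\sum z_iz_i'$ over those indices. Given $J$, this statistic has mean $E_j$ and variance at most $4\cdot2^j/\nu^2+4E_j/\nu$. So its median $T_j$ over the $L$ pairs satisfies

$$|T_j-E_j|\le E_j/2+2\tau^22^{j/2}$$

except with probability $e^{-L/8}$. For large $C_0$, all these events hold together with probability at least $1-N^{-3}$. Define

$$U=|J|\tau^2+4\sum_j\big(T_j-2\tau^22^{j/2}\big)_++2/n.$$

Each positive part is at most $3E_j/2$. It is at least $E_j/4$ when $E_j\ge16\tau^22^{j/2}$. Also, $|\theta_i|>\tau$ on $J$, and $|\theta_i|\le3\tau$ for the kept indices outside $J$. Writing $Q_j=\sum_{i\text{ at level }j}\min(\theta_i^2,\tau^2)$, we obtain

$$U\le C\sum_jQ_j+2/n,\qquad\|\hat f-f\|^2\le U+C\sum_j\min\big(Q_j,\tau^22^{j/2}\big).$$

For $s=\infty$, both sums are at most $\tau^2$. Otherwise $Q_j\le\min(\tau^22^j,\ \tau^{2-p}2^{-j\gamma})$, where $\gamma=ps+p/2-1\ge1/2$. For $a\in\{1,1/2\}$, summing two geometric series gives

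$$\sum_j\min\big(\tau^22^{ja},\ \tau^{2-p}2^{-j\gamma}\big)\le C\tau^{2-pa/(a+\gamma)}.$$

The exponent is $2\alpha$ when $a=1$, and $2\beta$ when $a=1/2$. Since $\tau^2\le48L/n$, both bounds follow.

Each observation meets $O(\log n)$ of the kept wavelets. There are $O(n)$ kept coefficients in each of the $3L$ groups, and medians take linear time. This gives the operation count. □

### A.4 Proof of Lemma 4.7

These are the standard hypercube and sparse-mixture constructions [16, 21], written for random design. At each level $j$ there is a nonempty set $I$ of at least $c_12^j$ wavelets with disjoint supports, each bounded by $C_12^{j/2}$. Put $\varepsilon=\min(1/2,1/C_1)$ and $a=\varepsilon/\sqrt n$. If $2^j\le n$, every combination of these wavelets with coefficients in $\{0,\pm a\}$ is bounded by one.

**(a)** Take the largest $j$ with $2^j\le n^{1/(2s+1)}$. All the functions $a\sum_{i\in I}\pm\psi_i$ lie in $B(s,p)$. For $s=\infty$, use the two constants $\pm a$ instead. Two functions that differ in one sign have divergence at most $2\varepsilon^2$ over the sample. By Pinsker's inequality, under the uniform prior each sign is estimated wrongly with probability at least $1/4$. With $S=|I|a^2$, the argument in the proof of Theorem 4.4 gives $S/4\le t+S/10$. Hence $t\ge cn^{-\alpha}$.

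**(b)** Take the largest $j$ with $2^j\le n^{1/(2s+1-1/p)}$, and put $g=\lfloor\sqrt{|I|}\rfloor$. Form $g$ disjoint groups of $g$ wavelets from $I$. Choose one wavelet uniformly from each group, and let $f$ be $a$ times their sum. Then

$$ag^{1/p}\le a2^{j/(2p)}\le2^{-j(s+1/2-1/p)},$$

so $f\in B(s,p)$. Also $\|f\|^2=ga^2\ge cn^{-\beta}$.

Let $\tilde f$ be an independent copy. The number $O$ of wavelets that it shares with $f$ is $\mathrm{Binomial}(g,1/g)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\int e^{f\tilde f}\le1+(a^2+a^4C_1^22^j)\,O\le1+2\varepsilon^2O/n.$$

The chi-square divergence of the mixture from the null therefore satisfies

$$1+\chi^2=\mathbb E\Big(\int e^{f\tilde f}\Big)^{\lfloor n\rfloor}\le\mathbb Ee^{2\varepsilon^2O}\le\exp(e^{1/2}-1)<2.$$

The total variation distance is below $1/2$. So no test has errors summing to at most $1/2$ when $t<ga^2$. □
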